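\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Fail}{\mathsf{Fail}}

\begin{document}

\title{Near-Optimal Conformal Subgraphs in Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformal subgraph is a small part of a network that contains a random route with
probability $1-\epsilon$. Gollapudi, Kollias, Munagala and Vijayaraghavan approximate the
miscoverage and the size within factors $1+\kappa$ and $1+1/\kappa$, so one of their factors
is always at least $2$. They ask whether the near-planarity of road networks permits an
approximation scheme. We give a polynomial-time scheme in which both factors are $1+\delta$,
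for every Markov route model on every network that excludes a fixed minor. The model may
have cycles, random endpoints, and a bounded memory that is forgotten at a constant rate.
This includes recursive logit and maximum-entropy models with bounded turn penalties. The
scheme also approximates the best nested family of subgraphs at any fixed list of coverage
levels, and yields a distribution-free conformal predictor of near-optimal size.

The main idea is to cut the network along a constant number of routes sampled from the model.
Along such routes, the probability of later leaving the unknown optimum is a supermartingale,
so it can be guessed from polynomially many candidates. We also show that planarity alone
does not help. Under the Small Set Expansion Hypothesis, none of our three assumptions
(an excluded minor, bounded memory, and forgetting) can be dropped.
\end{abstract}

\section{Introduction}

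Conformal prediction~\cite{VGS} calibrates any nested family of sets so that the selected set
contains a new outcome with probability at least $1-\epsilon$. The only assumption is that the
data are exchangeable. Calibration does not make the set small. That depends on the family,
and for structured outcomes, finding a good family is a combinatorial optimization problem.

Consider navigation, where the outcome is the route $Y$ that a driver takes through a road
network $G=(V,E)$. There may be exponentially many plausible routes. Gollapudi, Kollias,
Munagala and Vijayaraghavan~\cite{GKMV} proposed to report a \emph{conformal subgraph} instead:
a small set $K\subseteq E$ with $\PP(Y\subseteq K)\ge 1-\epsilon$. For any $\kappa>0$, they
find nested subgraphs whose miscoverage is at most $(1+\kappa)\epsilon$ and whose size is at
most $1+1/\kappa$ times the optimum.

This trade-off is steep. If the target coverage is $90\%$ and we accept $89\%$, the guarantee
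allows a subgraph eleven times larger than necessary. Their linear program cannot certify a
better trade-off that holds for all $\epsilon$, even when $G$ is a single path. There its value
is $(1-\epsilon)|E|$, while for $\epsilon$ just below $1/(1+\kappa)$ the only acceptable output
is $E$. The first open question in~\cite{GKMV} is whether the structure of actual networks,
such as near-planarity, leads to a polynomial-time approximation scheme (PTAS).

\subsection{An Approximation Scheme for Conformal Compression}

We answer this question for road networks. The structure of the network is of no use by
itself, and the Markov structure of route choice models does not give a PTAS by itself either.
Together they remove the trade-off.

\textbf{1. Approximation Scheme (Sections~\ref{sec:problem} and~\ref{sec:alg}).}
For Markov route models on $K_h$-minor-free networks, we approximate both the miscoverage and
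the size within $1+\delta$ (Theorem~\ref{thm:main}). The exponent of the running time does not
depend on $\epsilon$. We assume nothing about reversibility or acyclicity, and edges may have
arbitrary costs. The model may carry a bounded memory, provided that at each vertex it forgets
this memory with constant probability.

\textbf{2. Monotonicity and Validity (Sections~\ref{sec:full} and~\ref{sec:cal}).}
The scheme produces nested subgraphs that match any nested family, at a fixed list of coverage
levels, within $1+\delta$ (Theorem~\ref{thm:nested}). After calibration it is valid for all
exchangeable data. For an unknown memoryless model, $\tilde O(|E|/(\delta^2\epsilon))$ observed
routes suffice for near-optimal size (Theorem~\ref{thm:cal}).

\textbf{3. Necessity of the Assumptions (Section~\ref{sec:problem}).}
With arbitrary route distributions, outerplanar networks are as hard as general hypergraphs.
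Under the Small Set Expansion Hypothesis, there is no PTAS for memoryless models on general
networks, or for planar models with one bit of permanent memory (Theorem~\ref{thm:hard}).

\paragraph{Techniques.}
Rounding a fractional solution at one random threshold preserves size and miscoverage in
expectation, but the size is not concentrated. Independent thresholds in many small regions
make it concentrated. However, a long route then takes an independent risk in every region that
it crosses, while the linear program has paid for only one. The usual remedy in planar graphs
is to discard a light boundary~\cite{Baker}. That fails here, since every route may cross every
boundary.

We instead make the linear program pay correctly at the boundary. For this it needs, at each
boundary vertex, the probability $g$ that the rest of the route leaves the optimal subgraph.
The boundary can have polynomially many vertices, so we cannot guess these values one by one.
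But along a random route $g$ is a bounded supermartingale, and so it is close to a step function
with a constant number of steps. We prove a separator theorem that lets us form the boundary
from a constant number of sampled routes and single vertices. Then there are only polynomially
many candidates for $g$ on the whole boundary.

\subsection{Related Work}

\paragraph{Size Guarantees in Conformal Prediction.}
Classical results on size rely on estimating densities or class
probabilities~\cite{LRW,SLW}. Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV} compete with
the best set in a structured class. Our calibration step follows their approach of placing a
near-optimal set in a nested family. The closest work is~\cite{GKMV}, whose guarantee holds for
all hypergraphs. We know of no better one for Markov routes on planar networks. Similar
Lagrangian trade-offs appear for unbalanced cuts~\cite{HKPS}, confidence bands~\cite{Tatti}, and
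general bicriteria minimization~\cite{HRTW}.

\paragraph{Subsystems of Markov Chains.}
For memoryless models, our problem is a version of the minimal witnessing subsystem problem in
probabilistic verification. That problem is polynomial on trees, and NP-hard for acyclic
chains~\cite{FJB} and for chains of bounded treewidth~\cite{JPB}. The algorithms in these works
for the hard cases are heuristic or take exponential time.

\paragraph{Separators and Decompositions.}
Our separator lemma adapts the method of Alon, Seymour and Thomas~\cite{AST} and of Plotkin, Rao
and Smith~\cite{PRS}, which grows a clique minor. In our version the branch sets are made of
given routes and may cross, and the goal is to destroy heavy balls. Lemma~\ref{lem:kpr} is the
decomposition of Klein, Plotkin and Rao~\cite{KPR} in the setting of intersection graphs of
connected regions, where it was studied by Lee~\cite{Lee} and by Davies et al.~\cite{DRSW}. We
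claim no novelty for that lemma, and prove the form that we need. The jump count in
Lemma~\ref{lem:breaks} is an elementary case of the martingale inequalities that go back to
L\'epingle~\cite{Lep}.

\section{Modeling Route Choice}

Let $G=(V,E)$ be a multigraph with $n$ vertices and $m$ edges. One-way roads are edges that the
model uses in only one direction.

\begin{definition}[Route model]
A \emph{route model with memory $d$ and reset rate $\rho$} is a Markov chain with states
$(v,\sigma)\in V\times\{0,\dots,d-1\}$, a start state $s$, and a stop state $\dagger$ that is
reachable from every state. From $s$, it draws an initial vertex and memory value. From
$(v,\sigma)$, it either stops, or draws an edge at $v$ together with a new memory value and
traverses that edge. On every arrival at a vertex, including the first, an independent coin
resets the memory to $0$ with probability $\rho$. The \emph{route} $Y$ is the resulting walk in
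$G$, and $\ell$ is its expected length. The model is \emph{memoryless} if $d=1$, and then we
take $\rho=1$.
\end{definition}

\begin{example}
Weight each source--sink walk by $\exp(-\text{total length})$, for any edge lengths that make
the total weight finite. The resulting distribution is memoryless. This is Markov logit
assignment~\cite{Aka}, and also the maximum-entropy route model~\cite{ZMBD} with edge features.
The lengths may, for instance, penalize edges outside a predicted route.
\end{example}

\begin{example}
The recursive logit model~\cite{FFK} also has turn utilities $u(a,e)$. After entering $v$ by
edge $a$, it selects option $e$ with probability proportional to $p_v(e)\exp(u(a,e))$, for some
distribution $p_v$. If $|u|\le\Theta$, this probability is at least $\rho\,p_v(e)$ with
$\rho=\exp(-2\Theta)$. Let memory $0$ use $p_v$, and let memory $a$ use the residual
distribution. This is a route model in which $d$ is the maximum degree plus one.
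\end{example}

\section{The Conformal Subgraph Problem for Route Models}
\label{sec:problem}

\paragraph{Problem Statement.}
We are given a route model with rational probabilities, and nonnegative integer costs $c_e$.
Unit costs give the size measure of~\cite{GKMV}. For $K\subseteq E$, write $Y\subseteq K$ if all
edges of $Y$ lie in $K$, and define
\[
L(K)=\PP(Y\not\subseteq K),\qquad \OPT(\epsilon)=\min\{c(K): L(K)\le\epsilon\}.
\]
The loss $L(K)$ can be computed by solving a linear system. As in~\cite{GKMV}, $K$ is an
\emph{$(\alpha,\beta)$-approximation} if $L(K)\le\alpha\epsilon$ and
$c(K)\le\beta\,\OPT(\epsilon)$. By a PTAS we mean a randomized $(1+\delta,1+\delta)$-approximation
for every fixed $\delta\in(0,1]$, with expected time polynomial in the input size $|\mathcal I|$,
in $\ell$, and in $1/\epsilon$. Throughout, $h\ge3$.

\begin{theorem}[Proved in Appendix~\ref{app:main}]
\label{thm:main}
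Let $G$ be $K_h$-minor-free, and let the route model have memory $d$ and reset rate $\rho>0$.
There is a randomized algorithm that returns a set $K$ with
\[
L(K)\le(1+\delta)\,\epsilon\qquad\text{and}\qquad c(K)\le(1+\delta)\,\OPT(\epsilon).
\]
The first bound always holds, and the second holds with probability at least $2/3$. The expected
running time is $|\mathcal I|^{\poly(h,d,1/\rho,1/\delta)}\cdot\poly(\ell,1/\epsilon)$.
\end{theorem}

Repeating the algorithm and keeping the cheapest output amplifies the success probability.

\paragraph{Monotonicity.}
Optimal subgraphs at different levels need not be nested, even on three parallel
paths~\cite[Example~1]{GKMV}. We therefore compare a nested family with other nested families.

\begin{theorem}[Proved in Appendix~\ref{app:main}]
\label{thm:nested}
In the same setting, let $\epsilon_1\ge\dots\ge\epsilon_q>0$ and $0<r_1\le\dots\le r_q$ be given.
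Suppose that there are sets $O_1\subseteq\dots\subseteq O_q$ with $L(O_i)\le\epsilon_i$ and
$c(O_i)\le r_i$. With probability at least $2/3$, we can find $K_1\subseteq\dots\subseteq K_q$ with
\[
L(K_i)\le(1+\delta)\epsilon_i\quad\text{and}\quad c(K_i)\le(1+\delta)r_i\qquad\text{for all }i,
\]
in expected time
$|\mathcal I|^{\poly(h,d,1/\rho,1/\delta,q,\epsilon_1/\epsilon_q)}\cdot\poly(\ell,1/\epsilon_q)$.
\end{theorem}

\paragraph{Hardness.}
Each assumption of Theorem~\ref{thm:main} is needed.

\begin{theorem}[Proved in Appendix~\ref{app:hard}]
\label{thm:hard}
Suppose there is an $(\alpha,\beta)$-approximation for explicitly listed distributions of
source--sink paths in unit-cost outerplanar graphs. Then for every $\delta>0$ there is an
$(\alpha,(1+\delta)\beta)$-approximation for the general hypergraph problem of~\cite{GKMV}.

Further, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$,
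there is no PTAS for that outerplanar case, or for any of the following:
\begin{enumerate}
\item memoryless models on arbitrary graphs;
\item models with $d=2$ and $\rho=0$ on planar graphs;
\item models with unbounded $d$ and $\rho=1/10$ on planar graphs.
\end{enumerate}
\end{theorem}

Under these hypotheses, then, memoryless models on a minor-closed class of networks admit a PTAS
exactly when the class omits some graph.

\section{Algorithm for Minor-Free Networks}
\label{sec:alg}

From now on $G$ is $K_h$-minor-free. We describe three ingredients and then combine them.

\subsection{Separators from Sampled Routes}

Fix a collection $\mathcal R$ of walks and an integer $t\ge1$. A \emph{separator} is a pair
$(Z,A)$ of vertex sets. A walk is \emph{admissible} if it avoids $A$ and contains at most $t$
distinct vertices of $Z$. A \emph{link} is an admissible walk that is a single vertex or a
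subwalk of a member of $\mathcal R$, read in either direction. The \emph{link graph} $J=J(Z,A)$
has vertex set $V\setminus A$, and two vertices are adjacent if some link contains both.

Subwalks of links are links, and enlarging $Z$ or $A$ only removes links. We let links cross $Z$
a few times because a route may do so before its memory is reset.

\begin{lemma}[Route separators, proved in Appendix~\ref{app:sep}]
\label{lem:sep}
Let $w\ge0$ be vertex weights, $R\ge1$ an integer, $k$ a power of two, and $b=64h^6R^3t^3k^5$.
In polynomial time we can find a separator such that $|A|\le b$, the set $Z$ is the vertex set of
at most $b$ members of $\mathcal R$, and every ball of radius $R$ in $J(Z,A)$ has weight at most
$w(V)/k$.
\end{lemma}

The bound $b$ does not depend on $n$, or on the number and lengths of the walks.

\begin{lemma}[Padded partitions, proved in Appendix~\ref{app:kpr}]
\label{lem:kpr}
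For any separator and any integer $\Delta\ge1$, we can sample in polynomial time a partition of
$V\setminus A$ into clusters of $J$-diameter at most $9h^2\Delta$, such that each closed
neighborhood $N_J[u]$ lies in one cluster with probability at least $1-2h/\Delta$.
\end{lemma}

\subsection{Guessing the Miss Probabilities}

For $O\subseteq E$ and a state $a$, let $g_O(a)$ be the probability that the chain started at $a$
traverses an edge outside $O$. Thus $g_O(s)=L(O)$ and $g_O(\dagger)=0$. Fix an accuracy
$\eta\in(0,1/50]$. If $Y$ visits $v_1,v_2,\dots$, let $\mathrm{br}_O(Y)$ be the least number of
breaks that cut the sequence $g_O(v_1,0),g_O(v_2,0),\dots$ into blocks of range at most $4\eta$.

\begin{lemma}[Few breaks, proved in Appendix~\ref{app:breaks}]
\label{lem:breaks}
For every $O\subseteq E$, we have $\EE[\mathrm{br}_O(Y)]\le 6L(O)/(\rho\eta^2)$.
\end{lemma}

\subsection{LP Rounding with Boundary Values}

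The \emph{portals} of a separator are the states
\[
\Pi=(Z\times\{0\})\ \cup\ (A\times\{0,\dots,d-1\}).
\]
An \emph{excursion} from $a\in\Pi\cup\{s\}$ runs the chain until it next reaches a state
$a'\in\Pi\cup\{\dagger\}$. Let $I$ be its set of edges, and let $\EE_a$ denote expectation over
$(I,a')$. For $x\in[0,1]^E$, put $x(I)=\max_{e\in I}x_e$, with $x(\emptyset)=0$. The value $x_e$
is the extent to which $e$ is \emph{dropped}.

Let $f:\Pi\to[0,1]$ be a guess for $1-g_O$, and put $f(\dagger)=1$. We impose the following
constraints on $x$ and on variables $y_a\in[0,1]$, with $y_\dagger=0$:
\begin{equation}
\label{eq:lp}
\begin{aligned}
y_a&\ \ge\ \EE_a\bigl[\,y_{a'}+f(a')\,x(I)\,\bigr] &&\forall a\in\Pi\cup\{s\},\\
y_a+f(a)&\ \ge\ 1-5\eta &&\forall a\in\Pi.
\end{aligned}
\end{equation}
The first constraint charges an excursion for a miss only to the extent that the rest of the
route is guessed to be covered. The second prevents the guess from undercharging.

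To state what these constraints certify, consider the following experiment. Run the model, and
give each excursion an independent uniform threshold $\theta\in(0,1)$. Let $\Fail$ be the event
that some excursion traverses an edge with $x_e\ge\theta$. In that case, the \emph{tail} is the
part of the first such excursion that runs from its first such edge to its end.

\begin{lemma}[Proved in Appendix~\ref{app:lp}]
\label{lem:lp}
The constraints~\eqref{eq:lp} define a polytope with a polynomial-time separation oracle. Further:
\begin{enumerate}
\item If $f\le 1-g_O\le f+5\eta$ on $\Pi$, then $x=\mathbf 1_{E\setminus O}$ and $y=g_O$ are feasible.
\item For every $f$ and every feasible $(x,y)$, we have $\PP(\Fail)\le y_s/(1-5\eta)$.
\end{enumerate}
\end{lemma}

The error $5\eta$ is paid once, however many portals the route visits.

\paragraph{Rounding.}
Given a partition of $E$ into bins $C_1,\dots,C_k$, draw independent uniform thresholds
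$\theta_1,\dots,\theta_k\in(0,1)$ and output
\begin{equation}
\label{eq:round}
K=\bigcup_{j=1}^k\{e\in C_j: x_e<\theta_j\}.
\end{equation}
A tail is \emph{split} if its edges lie in more than one bin.

\begin{lemma}[Proved in Appendix~\ref{app:lp}]
\label{lem:round}
For every partition into $k$ bins and every set $\mathcal G$ of routes,
\[
\EE[L(K)]\le\PP(Y\notin\mathcal G)+\PP(\Fail)
+k\,\PP(\Fail,\ Y\in\mathcal G,\ \text{the tail is split}).
\]
\end{lemma}

\subsection{The Algorithm and Monotonicity}
\label{sec:full}

We state the algorithm for Theorem~\ref{thm:nested}. Let $\eta=1/\lceil50/\delta\rceil$ and
$W=2q^2/\eta$. Let $k$ be the least power of two with
\begin{equation}
\label{eq:k}
q\exp\bigl(-2\delta^2k/(9W^2)\bigr)\le\tfrac12(\delta/4)^q .
\end{equation}
Set
\[
\gamma=\frac{\eta}{4qk},\qquad t=1+\Bigl\lceil\frac{\ln(1/\gamma)}{\rho}\Bigr\rceil,\qquad
\Delta=\Bigl\lceil\frac{2h}{\gamma}\Bigr\rceil,\qquad R=9h^2\Delta,
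\]
take $b$ from Lemma~\ref{lem:sep}, and set
\[
M=\Bigl\lceil\frac{96\,q\,b\,\epsilon_1}{\rho\,\eta^3\epsilon_q}\Bigr\rceil,\qquad
N=\Bigl\lceil\frac{8(n^2+2)}{\eta\,\epsilon_q}\Bigr\rceil .
\]
All of these parameters except $N$ are polynomially bounded in
$h,q,1/\rho,1/\delta,\epsilon_1/\epsilon_q$.

\begin{enumerate}
\item \textbf{Trim.} Let $U^{(i)}$ minimize the submodular function
$L(U)+(\eta\epsilon_i/r_i)\,c(U)$, and let $U_i=\bigcup_{j\le i}U^{(j)}$. Give edge $e$ the weight
$w_e=\sum_{i:\,e\in U_i}c_e/r_i$. Abort if the total weight exceeds $W$. Call $e$ \emph{heavy} if
$w_e>W/k$, and \emph{light} otherwise. Give each vertex the total weight of its light edges.

\item \textbf{Separate.} Let $\mathcal R$ consist of $N$ independent routes from the model. Repeat
the following $N+1$ times: obtain $(Z,A)$ from Lemma~\ref{lem:sep}, perform Steps 3--5, and then
delete from $\mathcal R$ the routes that formed $Z$.

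\item \textbf{Guess.} List the vertices of $Z\setminus A$ in order of first appearance in the
concatenation of the routes that form $Z$. For each level $i$, enumerate the functions
$f^i:\Pi\to\{0,\eta,\dots,1\}$ for which $f^i(\cdot,0)$ has at most $b(M+1)$ constant pieces
along this list. Also enumerate values $x^i_e\in\{0,1\}$ for the heavy edges.

\item \textbf{Solve.} For each guess, look for $(x^i,y^i)$, $i\le q$, that satisfy~\eqref{eq:lp}
with $f^i$, agree with the guessed values, and satisfy
\[
x^1\ge\dots\ge x^q,\qquad x^i_e=1\ \ (e\notin U_i),\qquad
\sum_e c_e(1-x^i_e)\le r_i,\qquad y^i_s\le(1+\eta)\epsilon_i .
\]

\item \textbf{Round.} Sample clusters using Lemma~\ref{lem:kpr}. Assign each edge to the cluster of
one of its endpoints outside $A$. An edge with no such endpoint forms a class of its own. Place the
classes, one at a time, into the bin of least light weight among $k$ bins. Obtain $K_i$ from $x^i$
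by~\eqref{eq:round}, using the same thresholds for all $i$. Make $\lceil12(4/\delta)^q\rceil$
independent attempts, and return a family if it meets the bounds of Theorem~\ref{thm:nested}.
\end{enumerate}

The output is nested because the vectors $x^i$ are ordered and the thresholds are shared. The
repetition in Step 2 is needed because Lemma~\ref{lem:sep} might select atypical routes with many
breaks. The algorithm cannot recognize those routes, but there are few of them, so it soon finds a
separator that uses none.

\subsection{Calibration in Fixed Context}
\label{sec:cal}

Suppose that we observe routes $Y_1,\dots,Y_{2T}$ and want to cover $Y_{2T+1}$. Let $\xi=\delta/8$.
\begin{enumerate}
\item Fit a route model $\hat P$, with memory $d$ and reset rate $\rho$, to $Y_1,\dots,Y_T$. Apply
Theorem~\ref{thm:main} to $\hat P$ with target $(1-3\xi)^2\epsilon$ and accuracy $\xi$. Let $K$ be
the best output of $O(\log(2/\zeta))$ runs.
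\item Order $E$ so that the edges of $K$ come first. Return the shortest prefix $\hat K$ that covers
$\lceil(1-\epsilon)(T+1)\rceil$ of the routes $Y_{T+1},\dots,Y_{2T}$, or $E$ if there is none.
\end{enumerate}
Write $\mathsf H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$, where the sum is over routes.

\begin{theorem}[Proved in Appendix~\ref{app:cal}]
\label{thm:cal}
There is an absolute constant $C$ such that the following hold for $\zeta\in(0,1/2)$.
\begin{enumerate}
\item \textbf{Validity.} If $Y_1,\dots,Y_{2T+1}$ are exchangeable, then
$\PP(Y_{2T+1}\subseteq\hat K)\ge1-\epsilon$.
\item \textbf{Compression.} Let the routes be i.i.d.\ from any distribution $P$, and let
$T\ge C\log(1/\zeta)/(\delta^2\epsilon)$. Conditionally on any fit with
$\mathsf H^2(P,\hat P)\le\xi^2\epsilon$, with probability at least $1-\zeta$,
\[
c(\hat K)\le(1+\delta)\,\OPT_P\bigl((1-\delta)\epsilon\bigr).
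\]
\item \textbf{Learning.} Let $P$ be memoryless, and let $\hat P$ be the memoryless model of empirical
frequencies. If $T\ge C(m+n)\log(T(\ell+1)/\zeta)/(\delta^2\epsilon)$, then
$\mathsf H^2(P,\hat P)\le\xi^2\epsilon$ with probability at least $1-\zeta$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For Markov route choice on minor-free networks, size and coverage can both be made nearly optimal
in polynomial time. Several questions remain. The exponent of our running time is far too large for
practice, and we do not know whether it can be made independent of $\delta$. We relax both criteria,
and it may be possible to meet the size budget exactly. Finally, shortest paths under independent
random edge lengths do not in general form a route model in our sense. We do not know whether they
admit a PTAS on planar networks.

\appendix

\section{Proof of Lemma~\ref{lem:sep}}
\label{app:sep}

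Say that a separator has \emph{size at most $b$} if $|A|\le b$ and $Z$ is the vertex set of at most
$b$ members of $\mathcal R$. Let $H=4h^3Rt$ and $b_0(R)=4RtH^2=64h^6R^3t^3$. We first find a separator
of size at most $b_0(R)$ for which every $R$-ball has weight at most $w(V)/2$.

\paragraph{The process.}
We maintain a list $\mathcal B$ of connected vertex sets, in order of creation, each with a
\emph{center}. The list is initially empty. Let $Z(\mathcal B)$ be the union of the sets. Let
$A(\mathcal B)$ consist of the centers and of all vertices that lie in at least two sets. Write
$J(\mathcal B)$ for the link graph, and $Q(\mathcal B)$ for the set of its vertices whose $R$-ball has
weight more than $w(V)/2$. Adding a set to the list can only shrink $Q$. Also,
\begin{equation}
\label{eq:miss}
\text{a link for $\mathcal B-B$ that misses $B$ is a link for $\mathcal B$.}
\end{equation}
While $Q(\mathcal B)\ne\emptyset$, pick $u\in Q(\mathcal B)$ and make one of two moves.

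\emph{Deletion.} Suppose that for some $B\in\mathcal B$, the $3R$-ball around $u$ in $J(\mathcal B-B)$
misses $B$. Then delete $B$. We claim that $Q$ does not change. Let $u'\in Q(\mathcal B-B)$. The
$R$-balls around $u$ and $u'$ in $J(\mathcal B-B)$ each have more than half of the weight, so they
intersect. Hence the $R$-ball around $u'$ lies in the $3R$-ball around $u$, and misses $B$. Every link
used by a path of length at most $R$ from $u'$ lies entirely in this $R$-ball. By~\eqref{eq:miss} the
ball is the same in $J(\mathcal B)$, so $u'\in Q(\mathcal B)$.

\emph{Addition.} Otherwise, for each $B\in\mathcal B$ there is a walk from $u$ to $B$ made of at most
$3R$ links for $\mathcal B-B$. Stop this walk just before its first vertex in $B$. If $u\in B$, use
the one-vertex walk $u$ instead. Add to the list a new set with center $u$, consisting of $u$ and these
walks. We call these walks, and the one-vertex walk $u$, its \emph{arms}.

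By~\eqref{eq:miss}, each arm is made of at most $3R$ links for the old list. So it avoids the old set
$A$ and has at most $3Rt$ vertices in the old set $Z$. In particular, \emph{each arm meets at most
$3Rt$ older sets}.

An addition removes $u$ from $Q$, and a deletion leaves $Q$ unchanged. So the process reaches
$Q=\emptyset$ after at most $n$ additions and $n$ deletions.

\paragraph{The list always has fewer than $H$ sets.}
Suppose that it is $B_1,\dots,B_H$, with centers $u_1,\dots,u_H$. Call a pair $i<j$ \emph{bad} if
$u_j\in B_i$. When $u_j$ was picked it lay in at most one set, so there are at most $H$ bad pairs.

For every other pair $i<j$, the set $B_i$ was present when $B_j$ was created. So $B_j$ has an arm
$P_{ij}$ that misses $B_i$ and ends at a $G$-neighbor of some arm $P'_{ij}$ of $B_i$. Call a triple
$\{i,j,l\}$ \emph{bad} if, for such a pair $i<j$, either $l<j$ and $P_{ij}$ meets $B_l$, or $l<i$ and
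$P'_{ij}$ meets $B_l$. There are at most $6Rt\binom H2$ bad triples. The expected number of bad pairs
and triples in a random $h$-subset of $\{1,\dots,H\}$ is at most
\[
H\,\frac{\binom h2}{\binom H2}+6Rt\binom H2\frac{\binom h3}{\binom H3}
\le\frac{h^2+3h^3Rt}{H-2}<1 .
\]
Fix an $h$-subset $S$ that contains none. For $j\in S$, let $B'_j\subseteq B_j$ be the union of the
arms $P_{ij}$ with $i\in S$, $i<j$, and the arms $P'_{ji}$ with $i\in S$, $i>j$. All of these arms
contain $u_j$, so $B'_j$ is connected. All of them miss $B_l$ for every $l\in S$ with $l<j$, so the
sets $B'_j$ are disjoint. The sets are also pairwise adjacent. They form a $K_h$ minor, which is a
contradiction.

\paragraph{Size of the separator.}
Charge a vertex that lies in two sets to the younger one. This gives
$|A|\le H(1+3RtH)\le b_0(R)$. The set $Z\setminus A$ is covered by at most $3RH^2\le b_0(R)$ members of
$\mathcal R$. Replacing $Z$ by the vertex set of these members only removes links. This proves the
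halving claim.

\paragraph{Smaller fractions.}
We construct, by induction on $j$ and for all $R$, a separator whose $R$-balls have weight at most
$2^{-j}w(V)$. Its size will be at most $b(j,R)$, where $b(0,R)=0$ and
\[
b(j,R)=b(j-1,3R)+2^jb_0(R).
\]
Take the separator for $(j-1,3R)$, with link graph $J'$. Choose a maximal family of disjoint $R$-balls
of $J'$ that have weight more than $2^{-j}w(V)$. There are fewer than $2^j$ of them. For each one,
apply the halving claim with $w$ restricted to the concentric $3R$-ball of $J'$. Take the
coordinatewise union of all these separators and the one for $(j-1,3R)$.

Suppose that an $R$-ball $D$ of the new link graph has weight more than $2^{-j}w(V)$. It lies in an
$R$-ball of $J'$, which by maximality meets a chosen ball. So $D$ lies in one of the concentric
$3R$-balls, whose weight is at most $2^{1-j}w(V)$. The halving separator for that $3R$-ball then gives
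$w(D)\le2^{-j}w(V)$, a contradiction. Finally, for $k=2^j$,
\[
b(j,R)=b_0(R)\sum_{i=1}^j2^i\,27^{\,j-i}\le27^j\,b_0(R)\le k^5\,b_0(R). \qquad\qed
\]

\section{Proof of Lemma~\ref{lem:kpr}}
\label{app:kpr}

For $S\subseteq V\setminus A$, let $J_S$ be the graph on $S$ defined by the links contained in $S$.
To \emph{chop} a set $S$ for which $J_S$ is connected, divide it into breadth-first layers of $J_S$
from any root. Group the layers into bands of $\Delta$ consecutive layers, with a uniformly random
offset. Replace $S$ by the components of $J_{S'}$, over all bands $S'$. Start from the components of
$J$ and perform $h$ rounds of chopping. The resulting sets are the clusters.

\paragraph{Padding.}
The set $N_J[u]$ is the union of the links through $u$. As long as it lies in $S$, it meets at most
three consecutive layers of $J_S$. With probability at least $1-2/\Delta$ it lies in one band, and then
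it lies in one component. A union bound over the $h$ rounds gives the stated probability.

\paragraph{Descending walks.}
A vertex in layer $p>0$ of $J_S$ shares a link in $S$ with a vertex in layer $p-1$. That link lies in
these two layers. Follow it until it first reaches layer $p-1$, and repeat. This gives a walk in $G[S]$
to the root, along which the layer never increases, and which uses one link per layer.

\paragraph{Diameter.}
Let $S_h$ be a cluster, with ancestors $S_0\supseteq\dots\supseteq S_h$. Suppose that its $J$-diameter
exceeds $9h^2\Delta$. Since $S_h$ is connected in $J$, it contains vertices $a_1,\dots,a_h$ at pairwise
$J$-distance at least $9h\Delta$.

For $i=h,h-1,\dots,0$, we construct disjoint connected sets $X_1,\dots,X_h$ and $D_{i+1},\dots,D_h$ in
$G[S_i]$, with every $X_j$ adjacent to every $D_l$. We also choose tips $z_j\in X_j$, so that:
\begin{enumerate}
\item[(a)] $X_j$ lies within $J$-distance $4(h-i)\Delta$ of $a_j$;
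\item[(b)] $z_j$ is at $J_{S_i}$-distance more than $\Delta$ from every $D_l$.
\end{enumerate}
For $i=h$, take $X_j=\{a_j\}$. To pass from $i$ to $i-1$, suppose that $S_i$ lies in the band of layers
$p,\dots,p+\Delta-1$ of $J_{S_{i-1}}$. By (a), the tips $z_1,z_2$ are more than $8\Delta$ apart. Hence
$2(p+\Delta-1)>8\Delta$, and so $p\ge2\Delta+2$.

Let $D_i$ be the union of layers $0,\dots,p-2\Delta-2$. It is connected by descending walks. Extend
$X_j$ along a descending walk from $z_j$, stopping just before $D_i$. Take a vertex of this walk in
layer $p-\Delta-1$ as the new tip.

The extension uses at most $3\Delta+1\le4\Delta$ links. So (a) holds, and (a) keeps the sets $X_j$
disjoint. The part of the extension inside the band consists of at most $\Delta$ links contained in the
band. It therefore lies in $S_i$, within $J_{S_i}$-distance $\Delta$ of the old tip, and misses the old
sets $D_l$ by (b). The rest of the extension lies below the band and also misses them. The set $D_i$
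lies below all the other sets. The new tip is more than $\Delta$ layers from both the band and $D_i$,
so (b) holds.

At $i=0$ we have a $K_{h,h}$ minor of $G$. Contracting a perfect matching gives a $K_h$ minor, which is
a contradiction. \qed

\section{Proof of Lemma~\ref{lem:breaks}}
\label{app:breaks}

Let $g_i$ be the value of $g_O$ at the $i$th state of the chain, so that $g_0=L(O)$. Put $g_i=0$ after
the chain stops, including at $i=\infty$. Then $(g_i)$ is a supermartingale with values in $[0,1]$.

The function $\varphi(z)=2z-z^2$ is nonnegative and nondecreasing on $[0,1]$, and
\[
(z'-z)^2=\varphi(z)-\varphi(z')+\varphi'(z)(z'-z).
\]
For any stopping times $0=\tau_0\le\tau_1\le\cdots$, optional stopping therefore gives
\begin{equation}
\label{eq:qv}
\EE\sum_j(g_{\tau_{j+1}}-g_{\tau_j})^2\le\varphi(g_0)\le2L(O).
\end{equation}

First let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|g_i-g_{\tau_j}|>\eta$. Let $N_1$ be
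the number of $j\ge1$ with $\tau_j<\infty$. By~\eqref{eq:qv}, $\EE[N_1]\le2L(O)/\eta^2$.

Next, call $i\ge1$ \emph{exceptional} if $|g_O(v_i,0)-g_{i-1}|>\eta$, and let $N_2$ be the number of
exceptional indices. Whether $i$ is exceptional is known before the reset coin at $v_i$ is tossed. If
$i$ is exceptional and the coin succeeds, then $|g_i-g_{i-1}|>\eta$. Applying~\eqref{eq:qv} with
$\tau_j=j$ gives $\rho\eta^2\,\EE[N_2]\le2L(O)$.

The first sequence of stopping times cuts the indices into at most $N_1+1$ intervals. On each of them,
$g_{i-1}$ is within $\eta$ of a constant. With at most $2N_2$ further breaks, every exceptional index
becomes a block of its own. On each remaining block, $g_O(v_i,0)$ is within $2\eta$ of a constant.
Hence $\mathrm{br}_O(Y)\le N_1+2N_2$, and the lemma follows. \qed

\section{Proofs of Lemmas~\ref{lem:lp} and~\ref{lem:round}}
\label{app:lp}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
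For an ordering of $E$, consider the linear form
\[
\sum_e x_e\,\EE_a\bigl[f(a')\,\mathbf 1\{e\text{ is the first element of $I$ in the ordering}\}\bigr].
\]
It is at most $\EE_a[f(a')x(I)]$, with equality when the ordering sorts $x$ in decreasing order. Its
coefficients are differences of quantities $\EE_a[f(a')\mathbf 1\{I\cap D=\emptyset\}]$ with
$D\subseteq E$. These quantities, and the law of $a'$, are solutions of linear systems of polynomial
size. So~\eqref{eq:lp} is a finite linear system whose coefficients have polynomial bit length, and
sorting gives a separation oracle.

For part 1, the strong Markov property gives
\[
g_O(a)=\EE_a\bigl[g_O(a')+(1-g_O(a'))\,x(I)\bigr].
\]
The first constraint follows from $f\le1-g_O$, and the second from $1-g_O\le f+5\eta$.

For part 2, let $\Psi_j=1-5\eta$ if one of the first $j$ excursions has failed. Otherwise let $\Psi_j$
be the value of $y$ at the state where the $j$th excursion ends, with $\Psi_0=y_s$. The process is
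constant after the chain stops. Every end state $a'$, including $\dagger$, satisfies
$1-5\eta\le y_{a'}+f(a')$. So if the chain is at $a\ne\dagger$ and has not yet failed, the conditional
expectation of the next value is
\[
\EE_a\bigl[(1-x(I))\,y_{a'}+x(I)(1-5\eta)\bigr]\le\EE_a\bigl[y_{a'}+f(a')\,x(I)\bigr]\le y_a .
\]
Thus $(\Psi_j)$ is a nonnegative supermartingale. Letting $j\to\infty$ gives
$(1-5\eta)\,\PP(\Fail)\le y_s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix a run $\omega$ of the chain, whose excursions have edge sets $I_1,I_2,\dots$. Put
\[
p_l=1-\prod_{j=1}^k\bigl(1-x(I_l\cap C_j)\bigr),\qquad\text{so that}\qquad
x(I_l)\le p_l\le\sum_{j=1}^k x(I_l\cap C_j).
\]
The probability that $K$ covers this run is
$\prod_j\bigl(1-\max_l x(I_l\cap C_j)\bigr)\ge\prod_l(1-p_l)$. So $K$ misses it with probability at most
\[
\sum_l p_l\prod_{l'<l}(1-p_{l'})\le\sum_l p_l\prod_{l'<l}\bigl(1-x(I_{l'})\bigr).
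\]
For $0<\theta\le x(I_l)$, let $I_l^\theta$ be the part of the $l$th excursion that begins at its first
edge with $x_e\ge\theta$. It contains every edge of $I_l$ with $x_e\ge\theta$. Therefore
\[
p_l\le\int_0^1\#\{j:x(I_l\cap C_j)\ge\theta\}\,d\theta
\le\int_0^{x(I_l)}\bigl(1+k\,\mathbf 1\{I_l^\theta\text{ is split}\}\bigr)\,d\theta .
\]
Substituting, $K$ misses the run with probability at most
\[
\PP(\Fail\mid\omega)+k\,\PP(\Fail,\ \text{the tail is split}\mid\omega).
\]
Use this bound if the route is in $\mathcal G$, use the bound $1$ otherwise, and average over $\omega$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:nested}}
\label{app:main}

We prove Theorem~\ref{thm:nested} first.

\paragraph{Trimming.}
The loss $L$ is a coverage function of the complement, so it is nonincreasing and submodular. Fix $i$,
and write $U=U^{(i)}$ and $\lambda=\eta\epsilon_i/r_i$. Comparing $U$ with $O_i$ gives
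$c(U)\le r_i+\epsilon_i/\lambda\le2r_i/\eta$. Submodularity and a comparison with $O_i\cup U$ give
\[
L(O_i\cap U)-L(O_i)\le L(U)-L(O_i\cup U)\le\lambda\,c(O_i)\le\eta\epsilon_i .
\]
So the sets $O'_i=O_i\cap U_i$ are nested and satisfy $L(O'_i)\le(1+\eta)\epsilon_i$ and
$c(O'_i)\le r_i$. They are determined before any route is sampled. Also $c(U_i)\le2qr_i/\eta$. Hence
the total edge weight is at most $W$, and there are fewer than $k$ heavy edges.

\paragraph{Two properties of the sample.}
Call a route \emph{rough} if $\mathrm{br}_{O'_i}(Y)>M$ for some $i$. By Lemma~\ref{lem:breaks}, this has
probability at most $12q\epsilon_1/(\rho\eta^2M)\le\eta\epsilon_q/(8b)$. By Markov's inequality, with
probability at least $7/8$:
\begin{enumerate}
\item[(S1)] At most $\eta\epsilon_qN/b$ of the sampled routes are rough.
\end{enumerate}
For a separator $(Z,A)$ and any graph $J$ on $V\setminus A$, call a route \emph{compatible} if the
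vertex set of each of its admissible subwalks is a clique of $J$. There are at most $2^{2n^2}$ triples
$(Z,A,J)$. By the Chernoff bound, an event of probability more than $2\eta\epsilon_q$ occurs in at most
$\eta\epsilon_qN$ samples with probability at most $\exp(-\eta\epsilon_qN/4)\le\exp(-2n^2-4)$. So with
probability at least $7/8$:
\begin{enumerate}
\item[(S2)] For every triple with at most $\eta\epsilon_qN$ incompatible sampled routes, a fresh route
is incompatible with probability at most $2\eta\epsilon_q$.
\end{enumerate}
Fix a sample that satisfies (S1) and (S2).

\paragraph{A good round and a good guess.}
Consider the first round of Step 2 in which $Z$ is formed without rough routes. Each earlier round
deleted at least one rough route, and at most $b$ routes in all. So this round exists, and by (S1) at
most $\eta\epsilon_qN$ routes were deleted before it. Every remaining route is compatible with this
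round's separator and link graph. Let $\mathcal G$ be the set of all compatible routes. By (S2),
\begin{equation}
\label{eq:compat}
\PP(Y\notin\mathcal G)\le2\eta\epsilon_q .
\end{equation}

Fix a level $i$. The routes that form $Z$ split into at most $b(M+1)$ blocks, on each of which
$g_{O'_i}(\cdot,0)$ has range at most $4\eta$. The vertices that first appear in a given block form an
interval of the list in Step 3. On this interval, let $f^i(\cdot,0)$ be the minimum of
$1-g_{O'_i}(\cdot,0)$, rounded down to a multiple of $\eta$. At the portals over $A$, round
$1-g_{O'_i}$ down. Then $f^i\le1-g_{O'_i}\le f^i+5\eta$.

Step 3 enumerates these functions, together with the values $x^i_e=\mathbf 1\{e\notin O'_i\}$ for the
heavy edges. By Lemma~\ref{lem:lp}, the system in Step 4 is feasible for this guess. Let $(x^i,y^i)$ be
the solution found, and let $\Fail_i$ be the failure event for $x^i$. By the same lemma,
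\begin{equation}
\label{eq:fail}
\PP(\Fail_i)\le\frac{1+\eta}{1-5\eta}\,\epsilon_i .
\end{equation}

\paragraph{Tails are rarely split.}
Every arrival in $A$ ends an excursion. So only the first and last vertices of a tail can lie in $A$.
Remove them if they do, and call the remaining walk the \emph{core}. If the core is empty, the tail is a
single edge and is not split. Otherwise every edge of the tail has an endpoint outside $A$, and all
such endpoints lie in the core. So the tail is not split if the core lies in one cluster.

The failure is determined at the moment when the first edge of the tail is selected. A successful reset
at a vertex of $Z$ ends the excursion. If the core is not admissible, then the tail visits $Z$ at least
$t+1$ times. In that case the reset coins at the first $t-1$ arrivals in $Z$ after that moment were all
unsuccessful. Given $\Fail_i$, this has probability at most $(1-\rho)^{t-1}\le\gamma$.

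If the core is nonempty and admissible and $Y\in\mathcal G$, then the core lies in $N_J[u]$ for any of
its vertices $u$. The clusters are sampled independently of the experiment. By Lemma~\ref{lem:kpr}, the
tail is then split with probability at most $\gamma$. Averaging over the clusters,
\[
\PP(\Fail_i,\ Y\in\mathcal G,\ \text{the tail is split})\le2\gamma\,\PP(\Fail_i)
=\frac{\eta}{2qk}\,\PP(\Fail_i).
\]
By Markov's inequality and a union bound, with probability at least $1/2$ the bins are such that, for
every $i$, this probability given the bins is at most $(\eta/k)\,\PP(\Fail_i)$. Fix such bins. By
Lemma~\ref{lem:round}, \eqref{eq:compat}, \eqref{eq:fail} and $\eta\le\delta/50\le1/50$,
\[
\EE[L(K_i)]\le\Bigl(2\eta+\frac{(1+\eta)^2}{1-5\eta}\Bigr)\epsilon_i
\le(1+10\eta)\,\epsilon_i\le(1+\delta/2)\,\epsilon_i .
\]

\paragraph{All bounds hold together.}
By Markov's inequality, the event $L(K_i)\le(1+\delta)\epsilon_i$ has probability at least $\delta/4$.
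It is increasing in the independent thresholds $\theta_1,\dots,\theta_k$. Increasing events of
independent variables are positively correlated (Harris's inequality~\cite{Harris}). So all $q$ events
hold with probability at least $(\delta/4)^q$.

Now consider the costs. The vertex weights sum to at most $2W$, and every cluster lies in an $R$-ball of
$J$. By Lemma~\ref{lem:sep}, the edges assigned to a cluster have light weight at most $2W/k$. The same
bound holds for the single-edge classes. The least loaded bin always has light weight at most $W/k$, so
every bin ends with at most $3W/k$.

Whether an edge belongs to $K_i$ is deterministic if the edge is heavy or lies outside $U_i$. Hence
$c(K_i)$ is a sum of $k$ independent terms, each confined to an interval of length $3Wr_i/k$. Its mean is
$\sum_ec_e(1-x^i_e)\le r_i$. Hoeffding's inequality gives
\[
\PP\bigl(c(K_i)>(1+\delta)r_i\bigr)\le\exp\bigl(-2\delta^2k/(9W^2)\bigr).
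\]
By~\eqref{eq:k}, one attempt in Step 5, including the choice of bins, succeeds with probability at least
$\frac14(\delta/4)^q$. All attempts fail with probability at most $e^{-3}<1/12$. Together with (S1) and
(S2), the algorithm succeeds with probability at least $2/3$.

\paragraph{Running time.}
Each round makes at most
\[
\Bigl(\bigl((n+1)(1+1/\eta)\bigr)^{b(M+1)}\,(1+1/\eta)^{db}\,2^k\Bigr)^q
\]
guesses. The ellipsoid method performs the submodular minimization of Step 1 and solves the systems of
Step 4 in polynomial time~\cite{GLS}. The sampled routes have expected total length $N\ell$. Any link
graph can be built from them in time $\poly(n)$ times their total length. This proves
Theorem~\ref{thm:nested}. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
Run the algorithm with $q=1$ and accuracy $\delta/3$ for each budget $r=(1+\delta/3)^j$ between $1$ and
$2c(E)$. Add $E$ and the set of zero-cost edges to the outputs. Return the cheapest candidate whose loss
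is at most $(1+\delta)\epsilon$. If $\OPT(\epsilon)=0$, the zero-cost set qualifies. Otherwise some budget
lies between $\OPT(\epsilon)$ and $(1+\delta/3)\OPT(\epsilon)$, and $(1+\delta/3)^2\le1+\delta$. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\paragraph{Outerplanar networks.}
The general problem gives a distribution over subsets of $[n]$, and asks for a smallest set that contains
a random subset with probability $1-\epsilon$. Let $r$ be the optimum. We may assume $r\ge1$. Take vertices
$u_0,\dots,u_n$. Join $u_{i-1}$ to $u_i$ by a direct edge and by a detour of $D=\lceil n/\delta\rceil$
edges. This graph is outerplanar. Map a subset $S$ to the $u_0$--$u_n$ path that takes detour $i$ exactly
when $i\in S$.

The new optimum is at most $n+Dr\le(1+\delta)Dr$. Conversely, a subgraph $K$ contains at most $|K|/D$
complete detours. The set of their indices contains every subset whose path lies in $K$. This proves the
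first claim.

\paragraph{The hypothesis.}
We use the Small Set Expansion Hypothesis~\cite{RS} in the equivalent form from~\cite{RST}, as stated
in~\cite[Conjecture~8]{Man}, with error parameter $1/10$ and size ratio $3$. It gives a constant
$\mu\in(0,1/6)$ for which the following problem is NP-hard. The input is a symmetric distribution $\nu$ on
$[n]^2$ with uniform marginals, namely a random edge of a regular weighted graph. We must distinguish:
\begin{itemize}
\item[] \textsc{Yes}: some $S$ with $|S|=\mu n$ has $\nu(S\times S)\ge0.9\mu$;
\item[] \textsc{No}: every $S$ with $|S|\le3\mu n$ has $\nu(S\times S)\le0.3\mu$.
\end{itemize}
In the \textsc{No} case, $\nu(S_1\times S_2)\le0.3\mu$ whenever $|S_1|+|S_2|\le3\mu n$.

In each reduction below, the \textsc{Yes} case has a solution with a specified cost and loss, while the
\textsc{No} case has none within a fixed factor greater than $1$ in both criteria. A PTAS would
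distinguish the two cases.

\paragraph{Memoryless models on arbitrary graphs.}
Create disjoint unit-cost edges $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Add a zero-cost edge from the head of
each $a_i$ to the tail of each $b_j$. The route traverses a uniformly random $a_i$, moves to $b_j$ with
probability $n\nu_{ij}$, traverses $b_j$, and stops. Keeping the edges $a_i$ with $i\in S_1$ and $b_j$ with
$j\in S_2$ costs $|S_1|+|S_2|$ and gives coverage $\nu(S_1\times S_2)$. In the \textsc{Yes} case, cost
$2\mu n$ achieves loss at most $1-0.9\mu$. In the \textsc{No} case, cost at most $3\mu n$ forces loss at
least $1-0.3\mu$.

The pairs $\{a_i,b_j\}$ also form an explicit hypergraph instance with the same gap. With the first claim,
this rules out a PTAS in the outerplanar case.

\paragraph{One bit of memory and no resets.}
Draw $n$ rows, directed rightward, and $n$ columns, directed downward. Replace the crossing of row $i$ and
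column $j$ by an edge of cost $\nu_{ij}$, at which the two merge and then separate. All other edges are
free, and costs can be scaled to integers. The graph is planar. The route is a uniformly random row or
column, and one bit of memory records which kind it is.

Giving up the rows in $S_1$ and the columns in $S_2$ has loss $(|S_1|+|S_2|)/(2n)$. Covering the rest costs
$1-\nu(S_1\times S_2)$. In the \textsc{Yes} case, loss $\mu$ is achievable at cost at most $1-0.9\mu$. In
the \textsc{No} case, loss at most $1.5\mu$ forces cost at least $1-0.3\mu$.

\paragraph{Unbounded memory.}
Take one vertex with $2n$ unit-cost loops $a_i,b_j$, and let $\rho=1/10$. With memory $0$, the chain stops.
If no reset occurs, it traverses $a_i$ and then $b_j$, where $(i,j)\sim\nu$, and stops. Keeping the loops
indexed by $S_1$ and $S_2$ gives coverage
\[
0.1+0.9\,\bigl[\,0.1\,|S_1|/n+0.9\,\nu(S_1\times S_2)\,\bigr].
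\]
In the \textsc{Yes} case, the bracket is at least $0.91\mu$ at cost $2\mu n$. In the \textsc{No} case, it is
at most $0.57\mu$ at any cost up to $3\mu n$. \qed

\medskip
Mixing in a route with no edges scales all losses by the same factor. So these results hold for every
sufficiently small constant $\epsilon$.

\section{Proof of Theorem~\ref{thm:cal}}
\label{app:cal}

\paragraph{Validity.}
Condition on $Y_1,\dots,Y_T$ and on the randomness of the algorithm. This fixes the ordering of $E$. Score
a route by the length of the shortest prefix that covers it. The scores of $Y_{T+1},\dots,Y_{2T+1}$ are
exchangeable, and the claim is the usual split conformal guarantee~\cite{VGS}.

\paragraph{Compression.}
Let $L$ and $\hat L$ be the losses under $P$ and $\hat P$. Apply the triangle inequality in $\ell_2$ to the
routes that a set $K'$ misses. This gives
\[
\Bigl|\sqrt{L(K')}-\sqrt{\hat L(K')}\Bigr|\le\xi\sqrt\epsilon\qquad\text{for every }K'\subseteq E.
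\]
Let $O$ attain $\OPT_P((1-\delta)\epsilon)$. Then $\sqrt{L(O)}\le(1-4\xi)\sqrt\epsilon$, so
$\hat L(O)\le(1-3\xi)^2\epsilon$. By Theorem~\ref{thm:main}, $c(K)\le(1+\xi)c(O)$ with probability at least
$1-\zeta/2$. Also
\[
\sqrt{L(K)}\le\bigl((1-3\xi)\sqrt{1+\xi}+\xi\bigr)\sqrt\epsilon\le(1-\xi)\sqrt\epsilon .
\]
So the number of calibration routes that $K$ misses is binomial with mean at most $(1-\xi)\epsilon T$. By the
Chernoff bound, it is at most $\epsilon T-1$ with probability at least $1-\zeta/2$. In that case $K$ covers at
least $\lceil(1-\epsilon)(T+1)\rceil$ of these routes, and so $\hat K\subseteq K$.

\paragraph{Learning.}
We use the standard likelihood argument. The model $\hat P$ is determined by at most $2m+2n$ counts of starts,
stops and transitions. At unvisited vertices it stops. It maximizes the likelihood among memoryless models.
Its expected numbers of visits solve the same linear system as the empirical averages. So its expected length
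is the average length of the observed routes, which bounds the running time in terms of the data.

With probability at least $1-\zeta/2$, all counts are at most $\Lambda=2T(\ell+1)/\zeta$. Then $\hat P$ belongs
to a fixed family of at most $(\Lambda+1)^{2m+2n}$ route models. For each model $Q$ in this family, Markov's
inequality gives
\[
\PP\Bigl(\prod_{i=1}^T\sqrt{Q(Y_i)/P(Y_i)}\ge1\Bigr)
\le\bigl(1-\mathsf H^2(P,Q)/2\bigr)^T\le\exp\bigl(-T\,\mathsf H^2(P,Q)/2\bigr).
\]
The model $\hat P$ has likelihood at least that of $P$. A union bound over the models with
$\mathsf H^2(P,Q)>\xi^2\epsilon$ completes the proof. \qed

\end{document}
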